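# Polynomial-time sparse linear regression under a low-degree conjecture: optimality of the Lasso exponents and limits of folded concave local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a normalized fixed design with restricted eigenvalue (RE) constant $\varkappa$, the *model error* (ME) of the Lasso is $O(\sigma^2 s\ln p/(n\varkappa))$ for $s$-sparse signals. For signals of bounded $\ell_1$-norm it is also $O(\sigma\sqrt{\ln p/n})$, the *slow rate*. Exhaustive search attains $O(\sigma^2 s\ln p/n)$. This paper asks whether a polynomial-time estimator, with no sparsity constraint on its output, can improve either the exponent of $\varkappa$ or the exponent of $n$. Our results are threefold. (i) We construct a planted testing problem and prove that functions of coordinate degree $(\ln p)^{1+\Omega(1)}$ have vanishing advantage on it. (ii) We prove that an estimator improving either exponent would solve this problem, even if it loses an arbitrary polynomial factor in $s\ln p$. Both exponents are therefore optimal, provided that the low-degree conjecture holds for our testing problem. (iii) Under the same conjecture, the strong oracle property in polynomial time requires a squared signal strength scaling as $\varkappa^{-2}$, and the suboptimality gap of computable second-order solutions under the minimax concave penalty must scale as $\varkappa^{-1}$. These are worst-case statements about exponents, and the hard instances have $p$ quasi-polynomial in $n$.

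**Keywords** Sparse recovery; Lasso; Folded concave penalty; Restricted eigenvalue; Computational–statistical gap; Low-degree method

**Mathematics Subject Classification** 62J05 · 62J07 · 68Q17 · 90C26

## 1 Introduction

Let $\mathbf b=\mathbf A\mathbf x^{true}+W$, where $\mathbf A\in\mathbb R^{n\times p}$ is a fixed design with columns of norm at most $\sqrt n$, the error vector is $W\sim N(0,\sigma^2I)$, and the support $\mathscr S$ of $\mathbf x^{true}$ has $s\ll n\ll p$ elements. We measure an estimator $\hat{\mathbf x}$ by its *model error*
$$\mathrm{ME}=\tfrac1n\|\mathbf A(\hat{\mathbf x}-\mathbf x^{true})\|^2 .$$
The *oracle solution* is the least squares estimator restricted to $\mathscr S$. An estimator that equals it with high probability has the *strong oracle property*.

Best subset selection attains $\mathrm{ME}=O(\sigma^2s\ln p/n)$ on every design [20], but it searches over all supports. The Lasso runs in polynomial time and satisfies, with high probability [2,8],
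$$\mathrm{ME}=O\Big(\frac{\sigma^2s\ln p}{n\,\varkappa(\mathbf A)}\Big)\qquad\text{and}\qquad \mathrm{ME}=O\Big(\sigma\|\mathbf x^{true}\|_1\sqrt{\frac{\ln p}{n}}\Big),\tag{1}$$
where $\varkappa(\mathbf A)$ is the restricted eigenvalue (RE) constant.

Non-convex penalties are a natural attempt to close this gap. Liu, Yao, Li and Ye [19] study *folded concave penalized sparse linear regression* (FCPSLR),
$$\min_{\mathbf x}\ f(\mathbf x):=\tfrac1{2n}\|\mathbf A\mathbf x-\mathbf b\|^2+\textstyle\sum_iP_\lambda(|x_i|).\tag{2}$$
For the minimax concave penalty (MCP), they show that a second-order local solution with $f(\mathbf x)\le f(\mathbf x^{true})+\Gamma$ has ME of order $\sigma^2s\ln p/n+\Gamma$. Descending from the Lasso then gives the optimal rate when the signal is strong relative to powers of $1/\varkappa(\mathbf A)$. In the worst case it gives the first bound in (1). This leaves open whether another initialization, another penalty, or any other polynomial-time procedure improves on (1).

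Existing lower bounds fall into three groups.

- *Sparse outputs.* Under $\mathrm{NP}\not\subset\mathrm{P/poly}$, [22] shows that the dependence on the RE constant is unavoidable for estimators that must return an $s$-sparse vector. The results of [11,13,18] also constrain the output.
- *Specific procedures.* [12] asks whether the slow rate $n^{-1/2}$ can be improved and shows that the Lasso does not improve it. [23] shows that coordinate-separable penalties can have local minima with this rate.
- *Unrestricted estimators.* The closest works are [16] and [6]. Under low-degree conjectures for negatively spiked sparse PCA, they show that about $s^2$ samples are needed for Gaussian designs.

The last group establishes a gap of one factor of $s$. It is thus compatible with a polynomial-time bound $\mathrm{ME}\le\sigma^2\,\mathrm{poly}(s,\ln p)/n$ on all designs. Recently, [9] obtained $\mathrm{poly}(s,\ln p)$ sample complexity for random supports, and pointed out how little evidence there is for hardness in the worst case.

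We give evidence of the same type as [16,6] for a sharp conclusion. Assume the low-degree conjecture for the testing problem of Section 2. Then, for all constants $K$ and $\eta>0$, no polynomial-time estimator guarantees either
$$\mathrm{ME}\le \frac{(s\ln p)^K\sigma^2}{n\,\varkappa(\mathbf A)^{1-\eta}}\qquad\text{or}\qquad \mathrm{ME}\le\frac{(s\ln p)^K}{n^{1/2+\eta}}\quad(\sigma=1,\ \|\mathbf x^{true}\|_1\le1).$$
One family of instances, with $p$ quasi-polynomial in $n$, proves both statements. In particular, the computational–statistical gap exceeds every fixed power of $s\ln p$. The low-degree bound and the reduction are unconditional. The conjecture is needed only to pass from low-degree functions to all polynomial-time tests.

The main difficulty is to hide $s$ columns whose sum is smaller than each of them by a large power of $s$. In the models of [16,6], pairwise correlations expose such columns once $n\gg s^2$. We instead produce the cancellation in $L$ stages. Each stage is a planted phase synchronization problem, in the spirit of [21], stored at secret addresses in large random tables. The addresses come from the key distribution scheme of Blom [3] and Blundo et al. [4]. Each column can compute all the addresses it needs, but two different secrets share only a sparse set of addresses. We also borrow the negative spike of [1,16,6], here to enforce the RE condition, and the Gaussian cloning step of [5].

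Section 2 constructs the planted model. Section 3 states the assumptions and results, and Section 4 proves them. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[s]=\{1,\dots,s\}$, and $\mathbb T$ is the complex unit circle with its uniform probability measure. A *standard complex Gaussian* has independent $N(0,1)$ real and imaginary parts.

## 2 A Planted Model and Its Connection to Sparse Regression

Section 2.1 defines a layered graph and its keys. Section 2.2 defines the testing problem, and Section 2.3 converts its data into a design matrix.

### 2.1 Parameters, graph and keys

Fix an integer $L\ge6$. Asymptotics refer to an integer $u\to\infty$, and $C$ denotes constants depending only on $L$. Set
$$D=u^{4L},\quad s=D^4,\quad m=D^6,\quad N=sD^L,\quad n=N^2D^2,\quad Q=N^2,$$
$$g=3^{L-1},\quad c=\lceil\ln^2u\rceil,\quad R=48Lg+3,$$
and let $q$ be the least prime with $q\ge2s^gQ^{2R}$. The cancellation factors are
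$$\varepsilon_1=\dots=\varepsilon_{L-1}=u^{-L-1},\qquad\varepsilon_L=u^{-(L^2-L+2)},\qquad\omega:=\textstyle\prod_j\varepsilon_j=D^{-L/2}u^{L-1}.$$
Direct substitution gives
$$\sqrt D\,\varepsilon_1^2=u^{-2},\qquad\sqrt{N/D}\;\varepsilon_L^2D^{-2}=u^{-4},\qquad D^{L-j}\textstyle\prod_{i>j}\varepsilon_i^2\le1\quad(1\le j\le L).\tag{3}$$

**The graph.** There are disjoint levels $V_0=[s],V_1,\dots,V_L$, with $|V_j|=sD^j$. Every $v\in V_j$ with $j\ge1$ has three incoming edges $(v,1),(v,2),(v,3)$. The *parent* $\pi(e)$ of each such edge is drawn independently and uniformly from $V_{j-1}$. The *ancestor list* $\alpha(v)\in[s]^{3^j}$ is $(v)$ when $j=0$, and otherwise is the concatenation of the lists of the three parents. The graph is public.

**The keys.** Let $\mathcal P$ be the space of symmetric polynomials over $\mathbb F_q$ in $g$ variables, of degree less than $c$ in each. For $0\le j<L$, let $\mathcal K_j$ be the analogous space in $g-3^j$ variables. A *secret* $F\in\mathcal P$ assigns to $v\in V_j$ the *key*
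$$F_v=F(\alpha(v),\cdot)\in\mathcal K_j .$$
For an edge $e$ into $v\in V_j$ with $j<L$, let $\mathrm{res}_e:\mathcal K_{j-1}\to\mathcal K_j$ substitute the ancestor lists of the other two parents of $v$. By symmetry, $\mathrm{res}_e(F_{\pi(e)})=F_v$.

The regression variables are indexed by $V_0\times\mathcal K_0$, so $p=s|\mathcal K_0|$. Let $d=\dim\mathcal P=\binom{c+g-1}{g}$. Then
$$\ln p=\Theta(\ln^{2g-1}u),\qquad d=\Theta(\ln^{2g}u),\qquad\text{so } d\ge(\ln p)^{1+1/(2g)}\text{ for large }u.\tag{4}$$

### 2.2 The two distributions

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For all small $\varepsilon>0$ there is a law $\nu_\varepsilon$ on triples $(\xi_1,\xi_2,\xi_3)\in\mathbb T^3$ with $\xi_1+\xi_2+\xi_3=\varepsilon$, such that each $\xi_i$ has mean $\varepsilon/3$ and a density within $C_0\varepsilon$ of $1$.*

*Proof.* Let $\xi_1=e^{\mathrm i\phi}$ with $\phi$ uniform, let $z=\varepsilon-\xi_1$, and let $\xi_{2,3}=(z/|z|)e^{\pm\mathrm i\arccos(|z|/2)}$. Then $\xi_2+\xi_3=z$. The arguments of $\xi_2$ and $\xi_3$ are
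$$\phi+\pi+\arg(1-\varepsilon e^{-\mathrm i\phi})\pm\arccos\big(|1-\varepsilon e^{-\mathrm i\phi}|/2\big).$$
These are circle diffeomorphisms with derivative $1+O(\varepsilon)$, which gives the density bound. A uniformly random permutation of the triple makes the three means equal. ∎

The data consist of:

- a table entry $T_e(k)$, which is a $Q$-th root of unity, for every edge $e$ into $V_j$ and every $k\in\mathcal K_{j-1}$, $1\le j\le L$;
- an observation $y_v\in\mathbb C$ for every $v\in V_L$;
- a matrix $B\in\mathbb R^{m\times p}$.

Each table entry, each $y_v$ and each entry of $B$ is one *coordinate*.

Under both distributions, $\theta_v=1$ on $V_0$ and the other $\theta_v$ are independent and uniform on $\mathbb T$. Also $y_v=\theta_v+D\zeta_v$, with independent standard complex Gaussians $\zeta_v$. The entry $T_e(k)$ is the root of unity nearest to a variable $T^\circ_e(k)\in\mathbb T$.

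**Null distribution $\mathbb Q$.** The $T^\circ_e(k)$ are uniform and the entries of $B$ are $N(0,1)$. All coordinates are independent.

**Planted distribution $\mathbb P$.** Draw $F$ uniformly from $\mathcal P$. For each $v\in V_j$ with $j\ge1$, independently draw a triple from $\nu_{\varepsilon_j}$ and index its members $\xi_e$ by the edges into $v$. For each such edge set
$$T^\circ_e(F_{\pi(e)})=\theta_v\,\xi_e\,\overline{\theta_{\pi(e)}}.\tag{5}$$
All other table entries are independent and uniform. Let $\mathscr S=\{(v,F_v):v\in V_0\}$. Given $F$, and independently of the rest, the rows of $B$ are i.i.d. $N(0,\Sigma)$ with
$$\Sigma=I-(1-N^{-4})\mathbf 1_{\mathscr S}\mathbf 1_{\mathscr S}^\top/s .$$

### 2.3 The regression instance

Define $X\in\mathbb C^{N\times p}$ by
$$X_{v,(w,k)}=\sum_{(e_1,\dots,e_L)}\ \prod_{j=1}^LT_{e_j}(k_{j-1}),\qquad k_0=k,\quad k_j=\mathrm{res}_{e_j}(k_{j-1}),$$
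where the sum is over the paths from $w\in V_0$ to $v\in V_L$. Define $X^\circ$ in the same way from $T^\circ$.

By (5), every $v\in V_j$ with $j\ge1$ satisfies $\sum_{e\text{ into }v}T^\circ_e(F_{\pi(e)})\theta_{\pi(e)}=\varepsilon_j\theta_v$. Write $\boldsymbol\theta=(\theta_v)_{v\in V_L}$. Induction over the levels shows that, under $\mathbb P$,
$$X^\circ\mathbf 1_{\mathscr S}=\omega\boldsymbol\theta,\qquad\|X\mathbf 1_{\mathscr S}-\omega\boldsymbol\theta\|_\infty\le C/Q.\tag{6}$$
The second bound holds because exactly $3^L$ paths end at each $v\in V_L$. Finally, set
$$\mathbf A=\frac{\sqrt n}{2}\begin{pmatrix}3^{-L}N^{-1/2}\operatorname{Re}X\\3^{-L}N^{-1/2}\operatorname{Im}X\\m^{-1/2}B\\0\end{pmatrix}\in\mathbb R^{n\times p},\qquad\mathbf x^{true}=\mu\mathbf 1_{\mathscr S},\qquad\mu=\frac{\sqrt2\,3^L}{s\,u^{L-1}}.\tag{7}$$
The zero rows only fix the sample size. The matrix $\mathbf A$ is computable from the graph and the data in time polynomial in $p$.

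## 3 Statistical Accuracy of Polynomial-Time Estimators

### 3.1 Setting and assumptions

**Assumption A.** The error vector is $W\sim N(0,\sigma^2I)$, every column of $\mathbf A$ has norm at most $\sqrt n$, and $\mathbf x^{true}$ has $s$ non-zero entries.

**Definition 1 (RE constant [2]).** $\varkappa(\mathbf A)$ is the minimum of $\|\mathbf A\delta\|^2/n$ over unit vectors $\delta$ that satisfy $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$ for some $S$ with $|S|=s$.

A *polynomial-time estimator* is a randomized algorithm that receives $\mathbf A,\mathbf b,s,\sigma$ and a number $0<\varkappa\le\varkappa(\mathbf A)$, runs in time polynomial in $n$ and $p$, and returns any vector in $\mathbb R^p$. As in [22], real inputs are read to polynomially many bits.

**Definition 2 (coordinate degree [15,17]).** A function of the data has coordinate degree at most $d$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $d$ coordinates. For a given graph, $\mathrm{Adv}_d$ is the supremum of $|\mathbb E_{\mathbb P}h-\mathbb E_{\mathbb Q}h|$ over such functions $h$ with $\mathrm{Var}_{\mathbb Q}h\le1$.

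The low-degree heuristic [15,1] predicts that polynomial-time tests fail when functions of degree $(\ln p)^{1+\Omega(1)}$ fail. Theorem 1 verifies this premise for our problem. The corollaries assume the prediction.

**Conjecture B.** For every fixed $L\ge6$, no randomized test that is given the graph and the data, and runs in time polynomial in $p$, has $\liminf_{u\to\infty}(\mathbb P[\text{accept}]-\mathbb Q[\text{accept}])>0$.

**Remark 1.** Like the conjecture in [16], this concerns one specific problem. General forms of the heuristic have counterexamples [14,7], and we do not derive Conjecture B from a general form. Coordinate degree allows arbitrary functions of $d$ coordinates. It therefore covers exact checks of the relations (5), as well as all polynomials of degree at most $d/L$ in $\mathbf A$ and $y$. Searching over all secrets takes time $p^{\Theta(\ln^2n)}$.

### 3.2 Major results

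Section 3.2.1 contains the unconditional results. Sections 3.2.2 and 3.2.3 draw their consequences under Conjecture B. The proofs are in Section 4.

#### 3.2.1 The low-degree bound and the reduction

**Theorem 1.** *Fix $L\ge6$, and let $d\ge(\ln p)^{1+1/(2g)}$ be as in (4). With probability $1-o(1)$ over the graph, $\mathrm{Adv}_d=o(1)$.*

**Theorem 2.** *Fix $L\ge6$ and let $\sigma=1$.*

1. *Under $\mathbb P$, with probability $1-o(1)$, the columns of $\mathbf A$ in (7) have norm at most $\sqrt n$, and*
$$\varkappa(\mathbf A)\ge\varkappa:=\frac1N,\qquad\|\mathbf x^{true}\|_1\le1,\qquad\min_{i\in\mathscr S}|x_i^{true}|^2\ge\frac1{D^7n\varkappa^2}.\tag{8}$$
2. *Let $\gamma>0$ be fixed. Suppose that, on every instance of size $(n,p,s)$ satisfying Assumption A and (8), an estimator attains*
$$\mathrm{ME}\le\frac1{32D^2\,n\varkappa}=\frac1{32D^3\sqrt n}\tag{9}$$
*with probability at least $\gamma$. Then one call to it, with polynomial additional work, gives a test with $\mathbb P[\mathrm{accept}]\ge\gamma-o(1)$ and $\mathbb Q[\mathrm{accept}]=o(1)$.*

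Since $D=\varkappa^{-1/(L+4)}=n^{1/(2L+10)}$, the powers of $D$ in (8) and (9) change the exponents arbitrarily little when $L$ is large.

#### 3.2.2 Comparison with the Lasso

**Corollary 1.** *Assume Conjecture B, and fix $K>0$ and $\eta,\gamma\in(0,1)$. No polynomial-time estimator has any one of the following guarantees, with probability at least $\gamma$, on all instances that satisfy Assumption A and $\varkappa(\mathbf A)\ge\varkappa$:*

a. $\mathrm{ME}\le(s\ln p)^K\sigma^2/(n\varkappa^{1-\eta})$;

b. $\mathrm{ME}\le(s\ln p)^Kn^{-1/2-\eta}$ *whenever $\sigma=1$ and $\|\mathbf x^{true}\|_1\le1$;*

c. *its output is the oracle solution whenever* $\min_{i\in\mathscr S}|x^{true}_i|^2\ge(s\ln p)^K\sigma^2/(n\varkappa^{2-\eta})$.

**Remark 2.** All three exponents are attained. Parts (a) and (b) match (1). For (c), the squared $\ell_2$ loss of the Lasso is $O(\sigma^2s\ln p/(n\varkappa^2))$ [2]. Refitting on its $s$ largest coordinates therefore gives the oracle solution once the squared signal strength exceeds a multiple of this quantity. Best subset selection needs only $\varkappa^{-1}$ in place of $\varkappa^{-2}$.

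**Remark 3.** The hard instances have $\ln p$ polylogarithmic in $n$, equal non-zero coefficients, and a support that is coupled with the design. Corollary 1 does not address random supports [9], random coefficients, or estimators that are only required to work when $p$ is polynomial in $n$.

#### 3.2.3 Local solutions to FCPSLR

Consider (2) with the MCP, $P_\lambda(t)=\int_0^t(\lambda-z/a)_+\,dz$, where $\lambda=4\sigma\sqrt{\ln p/n}$ and $a\in[0.8,1)$. Following [19], an *S³ONC solution* is a stationary point at which $\partial^2f/\partial x_i^2\ge0$ for every non-zero coordinate where this derivative exists.

We use Theorem 3 and Eq. (19) of [19] in the following form. Under Assumption A and for any given $\Gamma\ge0$, with probability tending to one as $p\to\infty$, every S³ONC solution satisfies
$$f(\mathbf x)\le f(\mathbf x^{true})+\Gamma\quad\Longrightarrow\quad\mathrm{ME}=O(\sigma^2s\ln p/n+\Gamma).\tag{10}$$

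**Corollary 2.** *Assume Conjecture B, and fix $K>0$ and $\eta,\gamma\in(0,1)$. No polynomial-time algorithm returns, with probability at least $\gamma$ on all instances that satisfy Assumption A and $\varkappa(\mathbf A)\ge\varkappa$, an S³ONC solution with*
$$f(\mathbf x)\le f(\mathbf x^{true})+(s\ln p)^K\sigma^2/(n\varkappa^{1-\eta}).$$

**Remark 4.** Descent from the Lasso achieves $\Gamma=O(\sigma^2s\ln p/(n\varkappa))$ [19, Section 4.1.4]. Under Conjecture B, no polynomial-time initialization improves this exponent. The worst-case, Lasso-comparable mode of [19] then reflects the difficulty of the regression problem itself.

## 4 Technical Proofs

Section 4.1 proves the major results from the lemmas of Section 4.2. We first fix some terminology.

For a node $v\in V_j$, write $t_v=|V_j|$ and, if $j\ge1$, $\varepsilon_v=\varepsilon_j$. For an edge set $E$, let $i_v$ and $o_v$ be the numbers of edges of $E$ entering and leaving $v$. Call $v$ a *source* if $i_v=0<o_v$, and a *single* if $i_v=1$.

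Let $E^\times\subseteq E$ consist of the edges that enter nodes with $i_v\ge2$. Let $\mathrm{cyc}(E)$ be the cycle rank of the multigraph $E^\times$ after $V_0$ is contracted to one vertex. This is the number of its edges outside a spanning forest.

For $Y\subseteq V_L$, call $(E,Y)$ *admissible* if no node outside $V_0$ has $i_v+o_v+\mathbb I(v\in Y)=1$. Its *weight* is
$$\mathrm{wt}(E,Y)=D^{-2|Y|}\prod_{v\text{ single}}\varepsilon_v^2 .$$

For a non-zero $\Delta\in\mathcal P$, call a node $v\notin V_L$ *visible* if $\Delta_v=0$. Call $E$ visible if the parents of all its edges are visible. Since $s\ge c$, visibility depends on $\Delta$ only through its zero set $Z\subseteq[s]^g$. With $C_1$ the constant of Lemma 2, define
$$U(Z)=\sum C_1^{|E|+|Y|}\,\mathrm{wt}(E,Y),\qquad M(Z)=\max\mathrm{cyc}(E).$$
The sum is over admissible pairs with $E$ visible and $1\le|E|\le d$. The maximum is over visible $E$ with $|E|\le d$.

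### 4.1 Proof of major results

#### 4.1.1 Proof of Theorem 1

Fix the graph. For a set $I$ of at most $d$ coordinates, take the density of these coordinates under $\mathbb P(\cdot\mid F)$ with respect to $\mathbb Q$. Let $\Phi_I^F$ be the result of applying $\prod_{i\in I}(\mathrm{Id}-\mathbb E_i)$ to this density, where $\mathbb E_i$ integrates out coordinate $i$ under $\mathbb Q$. The Hoeffding decomposition and the Cauchy–Schwarz inequality give
$$\mathrm{Adv}_d^2\le\sum_{1\le|I|\le d}\|\mathbb E_F\Phi_I^F\|_{\mathbb Q}^2=\mathbb E_{F,F'}\sum_{1\le|I|\le d}\langle\Phi_I^F,\Phi_I^{F'}\rangle_{\mathbb Q},\tag{11}$$
where $F$ and $F'$ are independent secrets.

Call a coordinate *planted for $F$* if it is one of the entries (5), one of the $y_v$, or an entry of $B$ in a column of $\mathscr S$. There are at most $6N$ of these. Every other coordinate has its null law and is independent of the rest. Hence $\Phi_I^F=0$ unless all of $I$ is planted for $F$.

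A planted set $I$ is described by an edge set $E$, a set $Y\subseteq V_L$ and a set $J\subseteq[m]\times V_0$. Its component factors as $\Phi_{E,Y}\Psi_J$, and neither factor otherwise depends on $F$. If $I$ is planted for both secrets, its term in (11) is therefore $\|\Phi_{E,Y}\|_{\mathbb Q}^2\|\Psi_J\|_{\mathbb Q}^2$.

Any $k<s$ planted entries in one row of $B$ are Gaussian, with covariance equal to the identity except for one eigenvalue $1-(1-N^{-4})k/s$. Their density has squared $L^2(\mathbb Q)$ norm at most
$$(1-k^2/s^2)^{-1/2}.\tag{12}$$

*Equal secrets.* The event $F=F'$ has probability $q^{-d}$. By Lemma 2 and (12), each term is at most $(CQ^2)^{|I|}$. The contribution to (11) is at most $2(6CNQ^2/q)^d=o(1)$.

*Distinct secrets.* Let $\Delta=F-F'\ne0$ have zero set $Z$. A set $I$ is planted for both secrets only if $E$ is visible and $J$ involves only visible nodes of $V_0$. There are fewer than $c$ such nodes, because $\Delta$ has degree less than $c$ in its first variable. By Parseval's identity and (12),
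$$\sum_J\|\Psi_J\|_{\mathbb Q}^2\le(1-c^2/s^2)^{-m/2}=1+o(1).$$
By Lemma 2, the inner sum in (11) is then at most
$$\big(1+Q^{2M(Z)}U(Z)\big)(1+o(1))-1,\tag{13}$$
uniformly in $\Delta$. If $Z$ is empty, then $U(Z)=0$.

For a non-empty $Z$, let $r(Z)\ge1$ be the dimension of the span of the functionals $G\mapsto G(z)$ on $\mathcal P$, for $z\in Z$. A uniform $\Delta$ has zero set $Z$ with probability at most $q^{-r(Z)}$. Moreover, $Z$ consists of exactly those grid points whose functionals lie in this span. It is thus determined by $r(Z)$ of its points, so at most $s^{gr}$ zero sets have rank $r$. This family of zero sets does not depend on the graph.

Now let the graph be random. By Lemma 4, the probability that $M(Z)\ge R\,r(Z)$ for some non-empty $Z$ is at most
$$\sum_{r\ge1}s^{gr}u^{-Rr/3}=\sum_{r\ge1}u^{-r}=o(1).$$
Outside this event,
$$\mathbb E_\Delta\big[\mathbb I(\Delta\ne0)\,Q^{2M(Z)}U(Z)\big]\le\sum_{Z\ne\emptyset}(Q^{2R}/q)^{r(Z)}\,U(Z).$$
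By Lemma 4 and the choice of $q$, the right side has expectation at most $u^{-1}\sum_{r\ge1}2^{-r}=u^{-1}$ over the graph. Markov's inequality and (13) complete the proof. ∎

#### 4.1.2 Proof of Theorem 2

*Part 1.* For large $u$ we have $s\mu\le1$ and $\mu^2\ge D^{-9}$. Since $n\varkappa^2=D^2$, this gives the last two claims in (8). Work on the events of Lemmas 5 and 6. The entries of $X$ have modulus at most $3^L$, and the columns of $B$ have squared norm at most $2m$. So the columns of $\mathbf A$ have squared norm at most $3n/4$.

Let $\delta$ be a unit vector as in Definition 1, so that $\|\delta\|_1\le4\sqrt s$. Write $\delta=\beta\mathbf 1_{\mathscr S}/\sqrt s+\delta^\perp$ with $\delta^\perp\perp\mathbf 1_{\mathscr S}$.

If $\|\delta^\perp\|^2\ge D^{-1/2}$, then Lemma 6 gives
$$\frac{\|\mathbf A\delta\|^2}{n}\ge\frac{\|B\delta\|^2}{4m}\ge\frac14\Big(\|\delta^\perp\|^2-\frac{C\sqrt{\ln p}}{D}\Big)\ge\frac1N .$$

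Otherwise $|\beta|\ge1/2$. Let $\mathbf h=\operatorname{Re}(X^*\boldsymbol\theta)$. By (6), $\langle\mathbf h,\mathbf 1_{\mathscr S}\rangle=(1+o(1))\,\omega sD^L$. Lemma 5 then yields
$$|\langle\mathbf h,\delta\rangle|\ge\omega D^L\sqrt s\,\Big(\frac12-o(1)-CD^{-1/4}-\frac{C\sqrt{\ln p}}{u^{L-1}}\Big)\ge\frac{\omega N}{3\sqrt s}.$$
The last two terms in parentheses come from $\delta^\perp$ on $\mathscr S$ and off $\mathscr S$, respectively. Since $|\langle\mathbf h,\delta\rangle|\le\sqrt N\|X\delta\|$, we obtain, for large $u$,
$$\frac{\|\mathbf A\delta\|^2}{n}\ge\frac{\|X\delta\|^2}{4\cdot9^LN}\ge\frac{\omega^2}{36\cdot9^Ls}=\frac{u^{2L-2}}{36\cdot9^LN}\ge\frac1N .$$

*Part 2.* The test draws a fresh vector $\tilde\zeta$ of standard complex Gaussians and forms $y^\pm=y\pm D\tilde\zeta$. Under both distributions, $y^\pm=\boldsymbol\theta+\sqrt2D\zeta^\pm$, where $\zeta^+$ and $\zeta^-$ are standard, independent of each other, and independent of $(\boldsymbol\theta,\mathbf A)$ and the secret.

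Identify the first $2N$ real coordinates with $\mathbb C^N$. Let $\mathbf b$ equal $y^+/(\sqrt2D)$ on these coordinates and fresh $N(0,1)$ noise elsewhere. Run the estimator on $(\mathbf A,\mathbf b)$. Let $\hat{\boldsymbol\theta}\in\mathbb C^N$ be $\sqrt2D$ times the first $2N$ coordinates of $\mathbf A\hat{\mathbf x}$. The test accepts if
$$\hat{\boldsymbol\theta}\ne0\quad\text{and}\quad\operatorname{Re}\langle\hat{\boldsymbol\theta}/\|\hat{\boldsymbol\theta}\|,\,y^-\rangle\ge\sqrt N/2 .$$

Consider $\mathbb P$. By (6), (7) and $\omega\ge N^{-1/2}$, the first $2N$ coordinates of $\mathbf A\mathbf x^{true}$ are within distance $o(1/D)$ of $\boldsymbol\theta/(\sqrt2D)$. The other coordinates have expected squared norm $n\mu^2sN^{-4}/4=o(1)$. Hence, with probability $1-o(1)$, the law of $\mathbf b$ given $(\mathbf A,\mathbf x^{true},\boldsymbol\theta)$ is within total variation distance $o(1)$ of $N(\mathbf A\mathbf x^{true},I)$.

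By Part 1, (9) therefore holds with probability at least $\gamma-o(1)$. In that case $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\sqrt N/4+o(1)$, and so $\operatorname{Re}\langle\hat{\boldsymbol\theta}/\|\hat{\boldsymbol\theta}\|,\boldsymbol\theta\rangle\ge0.9\sqrt N$. The independent noise in $y^-$ adds a $N(0,2D^2)$ variable, and $D=o(\sqrt N)$. Thus $\mathbb P[\text{accept}]\ge\gamma-o(1)$.

Consider $\mathbb Q$, and condition on the input and the randomness of the estimator. The $y_v^-$ are then independent, with means $\mathbb E[\theta_v\mid y_v^+]$ and variances at most $1+4D^2$. By (14) below, these means have second moment $O(D^{-2})$. The test statistic is therefore $O(\sqrt N/D+D)=o(\sqrt N)$ in probability. ∎

#### 4.1.3 Proof of Corollary 1

Choose $L\ge6$ with $\eta(L+4)>4K+8$, and consider the instances of Theorem 2. Here $(s\ln p)^K=D^{4K+o(1)}$, while $\varkappa^{-\eta}$ and $n^\eta$ both exceed $D^{4K+8}$. Thus (a) and (b) each imply (9) for large $u$.

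The signal strength in (8) meets the requirement of (c). The oracle solution has ME distributed as $\chi_s^2/n$, and $s=o(N/D^2)$. So (c) implies (9) with probability at least $\gamma/2$. In each case, Theorem 2 contradicts Conjecture B. ∎

#### 4.1.4 Proof of Corollary 2

By (10), such an algorithm satisfies the bound in Corollary 1(a) on the instances of Theorem 2, for large $u$, with $K+2$ in place of $K$ and $\gamma/2$ in place of $\gamma$. The preceding proof applies. ∎

### 4.2 Auxiliary results

Let $y=\theta+\tau\zeta$, where $\theta$ is uniform on $\mathbb T$, $\zeta$ is standard complex Gaussian, and $\tau\ge1$. The density of $y$ given $\theta$, relative to its marginal density, is
$$\ell(y\mid\theta)=e^{\operatorname{Re}(y\bar\theta)/\tau^2}\Big/\int_{\mathbb T}e^{\operatorname{Re}(y\bar z)/\tau^2}dz .$$
Since $|y|\le1+\tau|\zeta|$, we have
$$\psi(y):=\sup_\theta|\ell(y\mid\theta)-1|\le e^{2|y|/\tau^2}-1,\qquad\mathbb E\psi(y)^2=O(\tau^{-2}),\qquad|\mathbb E[\theta\mid y]|\le\psi(y).\tag{14}$$

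**Lemma 2.** *If $(E,Y)$ is not admissible, then $\Phi_{E,Y}=0$. In all cases, for an absolute constant $C_1\ge1$,*
$$\|\Phi_{E,Y}\|_{\mathbb Q}^2\le C_1^{|E|+|Y|}\,Q^{2\,\mathrm{cyc}(E)}\,\mathrm{wt}(E,Y).$$

*Proof.* Let $\chi_e$ indicate that the rounded value of (5) equals the observed table entry on $e$. Given all phases and triples, the coordinates are independent. Therefore
$$\Phi_{E,Y}=\mathbb E_{\theta,\xi}\prod_{e\in E}(Q\chi_e-1)\prod_{v\in Y}\big(\ell(y_v\mid\theta_v)-1\big).$$
If a node $v$ violates admissibility, then $\theta_v$ appears in exactly one factor. That factor has mean zero over $\theta_v$, which proves the first claim.

If $e$ enters a single $v$, the triple at $v$ appears only in the factor of $e$. By Lemma 1, integrating over this triple leaves a factor of modulus at most $C_0\varepsilon_v$. Bound the factors of $Y$ by $\psi(y_v)$ and the remaining ones by $Q\chi_e+1$. This gives
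$$|\Phi_{E,Y}|\le\prod_{v\text{ single}}(C_0\varepsilon_v)\ \prod_{v\in Y}\psi(y_v)\ \sum_{H\subseteq E^\times}\mathbb E_{\theta,\xi}\prod_{e\in H}Q\chi_e .$$

Contract $V_0$ and choose a spanning forest of $H$. At most $\mathrm{cyc}(E)$ edges lie outside it, and we bound each of their factors by $Q$. A non-empty forest has a leaf other than the contracted vertex. Integrating over the phase of this leaf replaces its factor by $1$. Repeating this shows that each expectation is at most $Q^{\mathrm{cyc}(E)}$. Square and apply (14) with $\tau=D$. ∎

A *template* is a layered multigraph on labeled nodes with no isolated node. Each node has a level, and each of its three incoming slots is either empty or joined to a node of the preceding level. There are at most $((L+1)(h+1)^3)^h$ templates on $h$ nodes. A *visible copy* is an injection into the graph that preserves levels and slots and maps the edges onto a visible edge set. Let
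$$\rho=(gc+2d\,9^L)/s=u^{o(1)}/s .$$

**Lemma 3.** *Fix $\Delta\ne0$. Over the random graph, the expected number of visible copies of a template with at most $2d$ nodes is at most $\rho^{\#\mathrm{sources}}\prod_vt_v^{1-o_v}$.*

*Proof.* A node of level $0$ is a source, and it has at most $c\le\rho s$ visible images. Any other node has at most $t_v$ images. For fixed images, the prescribed edges are present with probability $\prod_vt_v^{-o_v}$. Condition on this event.

Process the sources of positive level in non-decreasing order of level, revealing all ancestors of each. When a source $v$ is reached, its three incoming edges are still unrevealed. Couple its exploration with a full ternary tree whose labels are independent and uniform in their levels. The two agree unless some label repeats another label, a node of the copy, or a previously explored node. The tree has at most $3^L$ labels, and there are at most $2d\,3^L$ nodes to avoid. So the coupling fails with probability at most $2d\,9^L/s$.

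In the ternary tree, the ancestor list is uniform. Some coefficient of $\Delta(\alpha,\cdot)$ is a non-zero polynomial in $\alpha$ of degree less than $gc$. By the Schwartz–Zippel lemma it vanishes with probability at most $gc/s$. Hence $v$ is visible with conditional probability at most $\rho$. ∎

**Lemma 4.** *For large $u$, every fixed $\Delta\ne0$ with zero set $Z$ satisfies, over the random graph,*
$$\mathbb E\,U(Z)\le u^{-1},\qquad\mathrm{Prob}[M(Z)\ge k]\le u^{-k/3}\quad(k\ge1).$$

*Proof.* An edge from level $j-1$ to level $j$ satisfies $|V_{j-1}|^{-1}=(|V_{j-1}||V_j|)^{-1/2}D^{1/2}$. Hence, for every template,
$$\prod_vt_v^{1-o_v}=\prod_v\varphi_v,\qquad\varphi_v:=t_v^{1-i_v/2}D^{-i_v/2}\big(D/\sqrt{t_v}\big)^{o_v}.\tag{15}$$
Using $t_v\ge s=D^4$ and (3), we obtain the following bounds.

| Node | Bound |
|---|---|
| source at level $0$ | $\rho\varphi_v\le\rho s/D$ |
| source at a positive level, $o_v\ge2$ | $\rho\varphi_v\le\rho D^2$ |
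| $i_v\ge2$ | $\varphi_v\le1/D$ |
| single, $o_v\ge1$ | $\varphi_v\le\sqrt D$, so $\varepsilon_v^2\varphi_v\le u^{-2}$ |
| single at level $L$ | $D^{-2}\varepsilon_L^2\varphi_v=u^{-4}$ |

In an admissible pair, every node incident to $E$ is of one of these types. Every single at level $L$ belongs to $Y$, and every node of $Y$ is incident to $E$. By Lemma 3 and (15), an admissible template on $h$ nodes therefore contributes expected total weight at most $u^{-2h}$.

For $h\le2d$, the number of templates, the number of choices of $Y$, and $C_1^{|E|+|Y|}$ are each at most $(u^{o(1)})^h$. Thus $\mathbb E\,U(Z)\le\sum_{h\ge1}u^{-3h/2}\le u^{-1}$.

For the second claim, suppose that $E$ is visible, $|E|\le d$ and $\mathrm{cyc}(E)\ge k$. Let $H$ be the largest subset of $E^\times$ in which no node outside $V_0$ has degree one. It is obtained by deleting leaves, which preserves the cycle rank. So $H$ has at least $k$ edges, and hence $h\ge k/3$ nodes.

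Each single $v$ of $H$ has another incoming edge in $E^\times\setminus H$. Choose one, and call its parent $v'$. The node $v'$ is neither in $V_0$ nor incident to $H$, since otherwise this edge could be added to $H$. Likewise, different singles have different nodes $v'$, since otherwise both edges could be added.

Adjoin these edges to $H$. Each $v'$ is then a visible source of out-degree one, and contributes exactly a factor $\rho$ in Lemma 3. The expected number of visible copies of the enlarged template is at most
$$\rho^{\#\mathrm{sources}(H)+\#\mathrm{singles}(H)}\prod_{v\in H}\varphi_v ,$$
where $\varphi_v$ uses the degrees in $H$. Every single of $H$ has $o_v\ge1$ and contributes at most $\rho\sqrt D\le u^{-2}$. The other nodes are covered by the first three rows of the table. Summing over templates as before gives
$$\mathrm{Prob}[M(Z)\ge k]\le\sum_{h\ge\lceil k/3\rceil}u^{-3h/2}\le u^{-k/3}.\qquad∎$$

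**Lemma 5.** *Under $\mathbb P$, with probability $1-o(1)$, the vector $\mathbf h=\operatorname{Re}(X^*\boldsymbol\theta)$ satisfies*
$$|h_i|\le C\omega D^L\quad(i\in\mathscr S),\qquad|h_i|\le CD^{L/2}\sqrt{\ln p}=C\omega D^Lu^{1-L}\sqrt{\ln p}\quad(i\notin\mathscr S).$$

*Proof.* The out-degrees below level $L$ are binomial with mean $3D$. By the Chernoff bound, all of them are at most $4D$ with probability $1-o(1)$. Condition on such a graph, on $F$ and on the phases. Replacing $X$ by $X^\circ$ changes each $h_i$ by at most $CD^L/Q\le1$.

For $e$ entering $v$, let $\tilde T_e(k)=\overline{\theta_v}\,T_e^\circ(k)\,\theta_{\pi(e)}$. This equals $\xi_e$ when $k=F_{\pi(e)}$ and is uniform otherwise, so its mean has modulus at most $\varepsilon_v$. The variables belonging to different nodes $v$ are independent. For the column $i=(w,k)$, the phases telescope:
$$\sum_{v\in V_L}\overline{\theta_v}X^\circ_{v,i}=\sum_{\text{paths from }w}\ \prod_{j=1}^L\tilde T_{e_j}(k_{j-1}).$$
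The mean of this sum is zero if $k\ne F_w$, and has modulus at most $(4D)^L\omega$ if $k=F_w$.

Reveal the variables node by node, in increasing order of level. At most $(4D)^j$ nodes of level $j$ are reachable from $w$, and at most $3^L(4D)^{L-j}$ of the paths pass through each. The martingale increment at such a node is therefore bounded by $CD^{L-j}\prod_{l>j}\varepsilon_l$. By (3), the squares of these bounds sum to at most
$$C\sum_{j=1}^LD^{j}D^{2(L-j)}\prod_{l>j}\varepsilon_l^2\le CD^L .$$
Azuma's inequality and a union bound over the $p$ columns bound all deviations by $CD^{L/2}\sqrt{\ln p}$, which is $o(\omega D^L)$. ∎

**Lemma 6.** *Under $\mathbb P$, with probability $1-o(1)$, every column of $B$ has squared norm at most $2m$, and every unit vector with $\|\delta\|_1\le4\sqrt s$ satisfies*
$$\|B\delta\|^2/m\ge\|\delta^\perp\|^2-C\sqrt{\ln p}/D .$$

*Proof.* The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [10]. Take $k=2s$ and $t=3\sqrt{s\ln p}$, and use $\Sigma\preceq I$. A union bound shows that every $2s\times2s$ principal submatrix of $B^\top B/m-\Sigma$ has norm at most
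$$C\sqrt{s\ln p/m}=C\sqrt{\ln p}/D .$$
This proves the first claim.

Split $\delta$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $1+\|\delta\|_1/\sqrt s\le5$. Hence $|\delta^\top(B^\top B/m-\Sigma)\delta|\le25C\sqrt{\ln p}/D$. Finally, $\delta^\top\Sigma\delta\ge\|\delta^\perp\|^2$. ∎

## 5 Conclusion

This paper constructs regression instances on which both bounds in (1) are nearly tight, and shows that improving either exponent would solve a testing problem on which functions of low coordinate degree provably fail. Under Conjecture B, and up to polynomial factors in $s\ln p$, it follows that: (i) the optimal polynomial-time exponents for ME are $1$ in $1/\varkappa$ and, without a design condition, $1/2$ in $1/n$; (ii) the strong oracle property needs a squared signal strength with exponent $2$ in $1/\varkappa$; and (iii) the Lasso initialization of FCPSLR with MCP already gives the best exponent in the suboptimality gap.

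Two questions remain open. The first is whether Conjecture B can be replaced by a standard worst-case or cryptographic assumption. The second is whether the same exponents can be forced when $p$ is polynomial in $n$.
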